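# Why does label noise defeat gradient clipping? A short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Menon et al. (2020) showed that clipping the derivative of a convex loss does not protect a linear classifier from symmetric label noise: on some separable distribution, the noisy risk minimiser is no better than a coin toss. Their proof invokes a theorem of Long & Servedio (2010), which is obtained by tuning a distribution until two coupled optimality conditions hold together. We give a short, self-contained proof that solves no optimality conditions. Two coordinate vectors confine every minimiser to a square, and a third point, too short to affect this, is misclassified throughout the square's interior. The argument needs neither strict convexity nor smoothness away from zero, and it produces any prescribed error rate in $(0,1)$. It also applies to clipping of the full per-sample gradient.

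## 1 Introduction: frequent points with little influence

Gradient clipping limits how far one sample can move a model, so it is a natural defence against mislabelled data. The main theorem of Menon et al. (2020, Proposition 4) says that this defence can fail completely. Clipping the derivative of a convex loss yields a *Huberised* loss, and under label noise, the best linear classifier for this loss can err on half of a separable distribution.

Their proof checks that a Huberised loss is a convex potential, and then cites Long & Servedio (2010, Theorem 2). All of the difficulty lies in the cited theorem, so a simpler proof has to replace it. We do so, with three contributions:

(a) we prove the theorem from first principles, by comparing the risk at one point of a square with the risk on its boundary (Theorem 2, Corollary 3). This also recovers Long & Servedio's theorem on risk minimisers.

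(b) we apply the same argument to clipping of the per-sample gradient *norm* (Corollary 4). The original reduction covers this only when all instances have equal length.

(c) we give a two-line proof of the companion guarantee for *partially* Huberised losses (Proposition 5), and show that this guarantee does not rule out random guessing (Proposition 6).

The idea behind (a) is as follows. Label noise gives a convex loss a finite preferred margin $m>0$. Trained on the positive instances $(1,0)$ and $(0,1)$ alone, a linear model is therefore optimal at $\theta=(m,m)$. Now add a third positive instance that this $\theta$ misclassifies, and shrink it towards the origin. Its effect on the minimiser vanishes, but its contribution to the error does not.

## 2 Background and related work

We fix notation for losses, clipping and noise, mostly following Menon et al. (2020).

**Loss functions.** Let $D$ be a distribution over $\mathbb{R}^d\times\{\pm1\}$. A linear scorer $\theta\in\mathbb{R}^d$ has *margin* $y\cdot\theta^{\mathrm T}x$ on $(x,y)$, and *clean error*
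$$\mathrm{err}(\theta)\doteq\mathbb{P}_D(y\cdot\theta^{\mathrm T}x<0).$$
We call $D$ *separable* if the margins of some $\theta$ are bounded below by a positive constant. A margin loss $\phi\colon\mathbb{R}\to\mathbb{R}$ is *admissible* if it is strictly convex, non-increasing, continuously differentiable, bounded below and classification calibrated.

**Gradient clipping.** For $\tau>0$, let $\mathtt{clip}_\tau(w)\doteq\tau\cdot w/\max\{\tau,\|w\|_2\}$. Standard clipping applies this map to the gradient in $\theta$. *Loss-based* clipping applies it to the scalar $\phi'$, and corresponds to the Huberised loss
$$\bar\phi_\tau(z)\doteq\begin{cases}-\tau\cdot z-\phi^*(-\tau)&\text{if }\phi'(z)\le-\tau\\ \phi(z)&\text{else,}\end{cases}\tag{1}$$
where $\phi^*(s)\doteq\sup_z\,(s\cdot z-\phi(z))$.

**Learning under label noise.** For $\rho\in(0,\frac12)$, the noisy distribution $\bar D$ flips the label of a draw from $D$ with probability $\rho$. The *noisy risk* of a margin loss $h$ is
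$$\bar R(\theta)\doteq\mathbb{E}_{\bar D}\,h(y\cdot\theta^{\mathrm T}x)=\mathbb{E}_{D}\,\psi(y\cdot\theta^{\mathrm T}x),\qquad\psi(z)\doteq(1-\rho)\cdot h(z)+\rho\cdot h(-z).\tag{2}$$
Long & Servedio (2010) call $h$ a *convex potential* if it is convex, non-increasing and continuously differentiable, with $h'(0)<0$ and $h(+\infty)=0$. For each such $h$ and each $\rho$, they construct a separable distribution on three points of the unit disc for which minimising $\bar R$ gives clean error $\frac12$. Our proofs use neither this result nor any lemma of Menon et al. (2020).

## 3 Three points defeat gradient clipping

We first record what we need about Huberised losses (Lemma 1). We then construct a distribution that defeats every loss with these properties (Theorem 2). Complete proofs are in Appendix A.

### 3.1 From clipping to convex losses

Huberisation replaces the steep part of a loss by a tangent line, which preserves its basic shape.

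**Lemma 1.** *For admissible $\phi$ and $\tau>0$, the loss $\bar\phi_\tau$ is convex and bounded below, with derivative $\bar\phi_\tau'=\max\{\phi',-\tau\}<0$.*

### 3.2 Trapping the minimiser in a square

Given $0<a<b$, $\epsilon>0$ and $p\in(0,1)$, let $q\doteq(1-p)/2$. Let $D$ place masses $q,q,p$ on the positively labelled instances
$$x_1=(1,0),\qquad x_2=(0,1),\qquad x_3=\epsilon\cdot(a,-b).\tag{3}$$
This distribution is separable, since the scorer $(2b,a)$ has margins $2b$, $a$ and $\epsilon ab$. On the other hand, a scorer in the open square $(a,b)^2$ has $\theta_1,\theta_2>0$ and $a\theta_1<ab<b\theta_2$. It is thus correct on $x_1,x_2$ and wrong on $x_3$, with no ties:
$$\theta\in(a,b)^2\implies\mathrm{err}(\theta)=p.\tag{4}$$

It remains to force the minimisers into this square. The noisy risk is
$$\bar R(\theta)=q\cdot\psi(\theta_1)+q\cdot\psi(\theta_2)+p\cdot\psi\big(\epsilon\cdot(a\theta_1-b\theta_2)\big).\tag{5}$$
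The first two terms pull each coordinate towards a minimiser of $\psi$, and the last is nearly constant on the square when $\epsilon$ is small. It therefore suffices to put $a$ and $b$ on either side of the minimisers of $\psi$.

**Theorem 2.** *Let $h\colon\mathbb{R}\to\mathbb{R}$ be convex, bounded below, and differentiable at $0$ with $h'(0)<0$. Pick any $\rho\in(0,\frac12)$ and $p\in(0,1)$. Then there is a separable distribution of the form (3), supported in the unit disc, for which $\bar R$ attains its minimum over $\mathbb{R}^2$ and every minimiser has clean error exactly $p$.*

By Lemma 1, we may take $h=\bar\phi_\tau$. Setting $p=\frac12$ gives the result we set out to prove.

**Corollary 3** (Menon et al., 2020, Proposition 4)**.** *For every admissible $\phi$, $\tau>0$ and $\rho\in(0,\frac12)$, there is a separable distribution on which the noisy $\bar\phi_\tau$-risk has a linear minimiser, and every such minimiser has clean error $\frac12$.*

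The use of a single label is only a convenience. Risk, error and separability depend on $(x,y)$ through $y\cdot x$ alone, so we may move half the mass of each $(x_i,+1)$ to $(-x_i,-1)$. The classes are then balanced. For $p=\frac12$, the learned prediction is uniform and *independent* of the clean label, which is random guessing in the literal sense.

**Example 3.1:** Take the logistic loss $\phi(z)=\log(1+e^{-z})$ with $\tau=\frac12$, $\rho=\frac14$ and $p=\frac12$. For $z\ge0$, we have $\psi(z)=\frac34\log(1+e^{-z})+\frac z8+\frac14\log2$, which is minimised at $\log5$. The choices $a=1$, $b=3$ and $\epsilon=\frac1{500}$ suffice; see Appendix B.

### 3.3 From loss-based to standard clipping

Standard clipping of a single sample's gradient reduces to loss-based clipping when all instances have the same norm. This holds neither for (3) nor for Long & Servedio's distribution. However, $x_1$ and $x_2$ have unit norm, and our argument barely depends on the loss used at $x_3$. We can thus treat the mean clipped gradient
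$$G(\theta)\doteq\mathbb{E}_{\bar D}\,\mathtt{clip}_\tau\big(\nabla_\theta\,\phi(y\cdot\theta^{\mathrm T}x)\big),$$
whose zeros are the points where clipped stochastic gradient descent is stationary in expectation.

**Corollary 4.** *For every admissible $\phi$, $\tau>0$, $\rho\in(0,\frac12)$ and $p\in(0,1)$, there is a separable distribution of the form (3) for which $G$ has a zero, and every zero has clean error $p$.*

## 4 Partial Huberisation and the scope of the argument

We now turn to the remedy proposed by Menon et al. (2020), and then compare our argument with earlier ones.

### 4.1 Label noise and partially Huberised losses

Consider a predictor $f$ with values in $[0,1]$, and a differentiable proper base loss $\varphi$. The predictor pays $\varphi(f(x))$ on a positive example and $\varphi(1-f(x))$ on a negative one.

The *partially Huberised* loss $\tilde\varphi_\tau\colon[0,1]\to\mathbb{R}$ is an indefinite integral of $\mathtt{clip}_\tau(\varphi')$, and so is $\tau$-Lipschitz. For convex $\varphi$, it is given by the analogue of (1), up to an irrelevant constant. For the log loss and $\tau>1$, it equals $1+\log\tau-\tau u$ when $u\le1/\tau$, and $-\log u$ otherwise.

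Menon et al. (2020, Proposition 7) bound the noisy excess risk of the clean minimiser by a constant, using a case analysis for the log loss. Boundedness alone is enough.

**Proposition 5.** *Let $f^*$ minimise the clean $\tilde\varphi_\tau$-risk over any class of predictors. Under symmetric noise of rate $\rho$, its excess risk over that class is at most $\rho\cdot(\max\tilde\varphi_\tau-\min\tilde\varphi_\tau)\le\rho\cdot\tau$.*

This bound concerns the surrogate risk, and does not control the classification error. Indeed, our construction can defeat the partially Huberised logistic loss as well. Write $\sigma$ for the sigmoid, and $H(\rho)\doteq-\rho\log\rho-(1-\rho)\log(1-\rho)$.

**Proposition 6.** *Let $h=\tilde\varphi_\tau\circ\sigma$, with $\varphi$ the log loss. Suppose that $1/\tau<\rho<\frac12$ and $\rho\cdot(1+\log\tau)+H(\rho)>\log4$, as holds for $\tau=10$ and $\rho=0.4$. Then the conclusion of Theorem 2 holds with $p=\frac12$.*

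### 4.2 Relation to existing work

The closest argument is that of Long & Servedio (2010), from whom we take the format of three positive points with masses $\frac14,\frac14,\frac12$. Their points are $(1,0)$, $(\gamma,5\gamma)$ and $(\gamma,-\gamma)$. The second weight is determined by a competition between the two short points, so neither can be neglected. Their proof studies both partial derivatives of the risk along a ray of bad scorers, and tunes $\gamma$ by a continuity argument until the two vanish together. Mansour et al. (2023) extend the result to asymmetric proper losses, using the same configuration with $5$ replaced by a parameter. Long & Servedio (2021, Appendix A) prove that noisy risk minimisers exist in general, using directions of recession.

In (3), the two long points control one weight each, and the misclassified point plays no part in locating the minimiser. This removes the coupled equations and the tuning, since *every* small enough $\epsilon$ works. A single comparison of risk values shows both that minimisers exist and that all of them are bad.

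That a convex loss overlooks heavy points near the origin is a known idea. Ben-David et al. (2012, Proposition 1) use it in one dimension to obtain error close to $1$. Their noise is adversarial, with the distant points always mislabelled. Under symmetric noise, the distant points are mostly labelled correctly. Our observation is that two such points still pin the scorer to a bad location, because their preferred margin is finite.

Diakonikolas et al. (2019, Section 3) give lower bounds that are quantitative in the margin, under the more powerful Massart noise model. Finally, the split of the risk into clean and flipped parts, used in (2) and Proposition 5, is standard (Ghosh et al., 2015; van Rooyen et al., 2015).

### 4.3 Discussion and implications

Two comments on scope are in order. First, our distribution depends on $\rho$, as does Long & Servedio's. No fixed distribution in the unit disc can work for all $\rho$. To see this, fix such a separable $D$, and shift $\bar\phi_\tau$ to have infimum $0$, so that $\bar\phi_\tau(0)>0$. Scaling up a separator makes its clean risk arbitrarily small, so $\inf\bar R\to0$ as $\rho\to0$. Since $\bar R(\theta)\ge\frac12\,\bar\phi_\tau(0)\cdot\mathrm{err}(\theta)$, the error of the minimisers also tends to $0$.

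Second, like the original theorem, ours is a worst-case statement about population risk and linear scorers, and the separation margin may be small. We do not address Long & Servedio's further results on early stopping and regularised boosting, which Menon et al. (2020) do not use.

## 5 Conclusion and future work

The failure of gradient clipping under label noise follows from two facts: noise makes the preferred margin finite, and short instances have little influence however frequent they are. These give an elementary proof of the main theorem of Menon et al. (2020), and of the result of Long & Servedio (2010) on which it rested. It would be interesting to extend the argument to clipping of minibatch gradients, which is no longer a per-sample change of loss.

## A Proofs of results

The first two proofs, together with (3)–(5), are all that Corollary 3 requires.

*Proof of Lemma 1.* The derivative $\phi'$ is continuous, strictly increasing and non-positive, hence negative. It tends to $0$ at $+\infty$, because $\phi$ is bounded below. If $\phi'>-\tau$ everywhere, then $\bar\phi_\tau=\phi$ and we are done.

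Otherwise, $\phi'(z_0)=-\tau$ for a unique $z_0$, and $\phi^*(-\tau)=-\tau z_0-\phi(z_0)$. So (1) replaces $\phi$ on $(-\infty,z_0]$ by its tangent at $z_0$. The resulting derivative $\max\{\phi',-\tau\}$ is negative and non-decreasing. Thus $\bar\phi_\tau$ is convex and decreasing. It is bounded below because it agrees with $\phi$ on $[z_0,\infty)$. □

*Proof of Theorem 2.* The function $\psi$ in (2) is convex, hence continuous. We have $\psi'(0)=(1-2\rho)\cdot h'(0)<0$. Bounding $h(-z)$ by the tangent at $0$ gives
$$\psi(z)\ge(1-\rho)\cdot\inf h+\rho\cdot\big(h(0)-h'(0)\cdot z\big)\to+\infty\quad\text{as }z\to+\infty.$$
So $\psi$ attains its minimum over $[0,\infty)$ at some $m>0$, with $\psi(m)<\psi(0)$. Choose $a\in(0,m)$ small enough and $b>m$ large enough that
$$\delta\doteq\min\{\psi(a),\psi(b)\}-\psi(m)>0.$$

Let $Q\doteq[a,b]^2$ and $c\doteq(m,m)$. On the boundary of $Q$, one coordinate equals $a$ or $b$, so the sum of the first two terms of (5) exceeds its value at $c$ by at least $q\delta$. As $\epsilon\to0$, the third term converges to a constant uniformly on $Q$. Hence, for all small $\epsilon>0$, we have $\|x_3\|_2\le1$ and
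$$\bar R(\theta)>\bar R(c)\quad\text{on the boundary of }Q.$$
The same inequality holds for $\theta\notin Q$, because $\bar R$ is convex and the segment from $c$ to $\theta$ crosses the boundary. The minimum of $\bar R$ over the compact set $Q$ is therefore global, and every minimiser lies in $(a,b)^2$. By (4), each has clean error $p$. □

*Proof of Corollary 4.* For $x\ne0$, Lemma 1 gives
$$\mathtt{clip}_\tau\big(\nabla_\theta\,\phi(y\cdot\theta^{\mathrm T}x)\big)=\max\Big\{\phi'(y\cdot\theta^{\mathrm T}x),-\frac{\tau}{\|x\|_2}\Big\}\cdot yx=\nabla_\theta\,\bar\phi_{\tau/\|x\|_2}(y\cdot\theta^{\mathrm T}x).$$
Thus $G$ is the gradient of the convex function obtained from (5) by using $h=\bar\phi_\tau$ in the first two terms and $h=\bar\phi_{\tau/\|x_3\|_2}$ in the third. The zeros of $G$ are exactly the minimisers of this function.

Choose $m,a,b$ as above for $h=\bar\phi_\tau$. For small $\epsilon$, we have $\tau/\|x_3\|_2>|\phi'(-1)|$, so the loss in the third term agrees with $\phi$ on $[-1,1]$. That term therefore converges to $p\cdot\phi(0)$ uniformly on $Q$. The proof of Theorem 2 uses only its convexity and its uniform convergence to a constant, and so applies unchanged. □

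*Proof of Proposition 5.* Let $R$ be the clean risk, and $R^-$ the risk with every label flipped, so that the noisy risk is $\bar R=(1-\rho)R+\rho R^-$. For any $f$ in the class, $R(f^*)\le R(f)$, and so
$$\bar R(f^*)-\bar R(f)\le\rho\cdot\big(R^-(f^*)-R^-(f)\big)\le\rho\cdot(\max\tilde\varphi_\tau-\min\tilde\varphi_\tau)\le\rho\cdot\tau.$$
The last step holds because $\tilde\varphi_\tau$ is $\tau$-Lipschitz on $[0,1]$. □

*Proof of Proposition 6.* Here $\psi=L\circ\sigma$, where $L(u)\doteq(1-\rho)\cdot\tilde\varphi_\tau(u)+\rho\cdot\tilde\varphi_\tau(1-u)$ is convex. On $(1/\tau,1-1/\tau)$, which contains $\frac12$ and $1-\rho$, we have $L(u)=-(1-\rho)\log u-\rho\log(1-u)$. So $L$ is uniquely minimised at $1-\rho$, with value $H(\rho)$.

It follows that $g\doteq\psi-H(\rho)\ge0$ vanishes only at $m\doteq\sigma^{-1}(1-\rho)>0$, and is monotone on either side of $m$. Moreover, by hypothesis,
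$$g(\pm\infty)\ge\rho\cdot(1+\log\tau)-H(\rho)>2\cdot(\log2-H(\rho))=2g(0).$$
Fix any $0<a<m<b$, and let $\delta\doteq\min\{g(a),g(b)\}>0$. Choose $\kappa>0$ and $M>b$ such that $g(z)\ge2g(0)+\kappa$ for $|z|>M$, and let $K\doteq[-M,M]^2$. As $\epsilon\to0$, the quantity
$$\bar R(\theta)-H(\rho)=\tfrac14g(\theta_1)+\tfrac14g(\theta_2)+\tfrac12g(\theta^{\mathrm T}x_3)$$

- equals $\frac12g(0)+o(1)$ at $(m,m)$;
- is at least $\frac12g(0)+\frac\delta4-o(1)$, uniformly on $K\setminus(a,b)^2$;
- is at least $\frac12g(0)+\frac\kappa4$ outside $K$.

For small $\epsilon$, the minimum over the compact set $K$ is thus global, and all minimisers lie in $(a,b)^2$. Now apply (4). □

## B An explicit choice of scale

For $h=\bar\phi_\tau$, the function $\psi$ is $\tau$-Lipschitz. On $Q$, the margin $\theta^{\mathrm T}x_3$ lies in $(-\epsilon b^2,0]$. With $p=\frac12$, the third term of (5) therefore varies over $Q$ by less than $\tau\epsilon b^2/2$, while the gap from the first two terms is at least $\delta/4$. So Corollary 3 holds for any
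$$0<\epsilon\le\min\Big\{\frac{\delta}{2\tau b^2},\frac1{2b}\Big\},$$
where the second bound keeps $x_3$ in the unit disc. In Example 3.1, $\delta=\psi(1)-\psi(\log5)>0.02$ and $2\tau b^2=9$, so $\epsilon=\frac1{500}$ is small enough.
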